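# THE MULTIPLE-CHOICE CONTINUOUS KNAPSACK PROBLEM WITH COEFFICIENTS OF BOTH SIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem P: maximize $\sum_{i=1}^n\sum_{j=1}^{m_i}c_{ij}x_{ij}$ subject to (1) $r$ linear inequalities with nonnegative right-hand sides, (2) $0\le x_{ij}\le1$, and (3) at most $k_i$ variables of group $i$ are positive. Weights and profits are integers of arbitrary sign. Already for $r=1$, the LP relaxation then has an unbounded gap, and the 0-1 version cannot be approximated within any ratio in polynomial time unless P = NP. We show that the continuous problem nevertheless has a deterministic, fully polynomial approximation scheme of nearly linear running time for every fixed $r$. An exactly feasible solution with at least $1-\varepsilon$ times the optimal value is found in time $(mr/\varepsilon)^{O(r)}N\log^{O(1)}(N\Delta)$, where $N$ is the number of variables, $m=\max m_i$, and $\Delta$ bounds the coefficients. Under the Exponential Time Hypothesis, neither the exponent of $m$ nor that of $1/\varepsilon$ can be reduced to $o(r)$.

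## 1. Introduction

Consider the following problem.

$$P:\quad\text{maximize } z=\sum_{i=1}^n\sum_{j=1}^{m_i}c_{ij}x_{ij}\tag{1.1}$$

$$\text{subject to }\sum_{i=1}^n\sum_{j=1}^{m_i}a_{ij}x_{ij}\le b,\tag{1.2}$$

$$0\le x_{ij}\le1\quad\text{for all }i,j,\tag{1.3}$$

$$\text{at most }k_i\text{ of }x_{i1},\dots,x_{im_i}\text{ are positive, for each }i.\tag{1.4}$$

Here $c_{ij}\in\mathbb Z$, $a_{ij}\in\mathbb Z^r$, $b\in\mathbb Z^r$ and $1\le k_i\le m_i$. Unless stated otherwise we assume $b\ge0$, which says exactly that $x=0$ is feasible. No sign condition is imposed on $a_{ij}$ or $c_{ij}$. An equation with right-hand side 0 can be entered as two rows. We write $N=\sum m_i$ and $m=\max m_i$, denote the optimal value by $z^0$, and let $\Delta\ge2$ bound the absolute values of all coefficients.

For instance, let $n$ traders meet in an exchange for $r$ commodities. Trader $i$ proposes $m_i$ alternative trades, each of which buys some commodities, sells others, and may be executed in part. Then P with $k_i=1$ and $b=0$ asks for the largest gain from trade such that supply covers demand.

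The case $r=1$, $k_i=1$, $a_{ij}\ge0$ is the multiple-choice continuous knapsack problem of Ibaraki, Hasegawa, Teranaka and Iwase [15]. They obtain the ratio $1/2$ by rounding the LP relaxation and $3/4$ by breadth-1 search. An approximation scheme is given in [14]. In Section 2 of [15] it is remarked that the condition $a_{ij}\ge0$ loses some generality. The remark matters, because the problem was introduced as a tool for complementary programming [13], where the rows have both signs. We ask whether approximability survives when this condition is dropped. We also include the bounds $k_i$, which are proposed at the end of [15].

There are two reasons to expect a negative answer. First, the 0-1 version loses all approximability once signs are allowed (Theorem 7.2). Second, the LP relaxation, which replaces (1.4) by $\sum_jx_{ij}\le k_i$, lets a trader deal with himself. Consider

$$\text{maximize }4x_{11}-3x_{21}\quad\text{subject to }4x_{11}-4x_{12}-4x_{21}\le0,\quad x_{11}x_{12}=0,\quad 0\le x\le1.$$

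Here $z^0=1$. The unique LP optimum is $x_{11}=x_{12}=1/2$, $x_{21}=0$, and every feasible solution within its support has value 0. If $x_{21}$ is removed, the LP value remains 2 while $z^0$ falls to 0.

The answer is nevertheless positive, for any fixed number of rows. For $0<\varepsilon\le1/2$ we compute a feasible solution of value at least $(1-\varepsilon)z^0$ in

$$(mr/\varepsilon)^{O(r)}\,N\log^{O(1)}(N\Delta)\tag{1.5}$$

bit operations, where the implied constants are absolute. The exponent of $N$ does not depend on $r$. In particular, for linear programs with bounded variables, disjoint complementary pairs and a feasible origin, we have $m=2$, and the scheme is fixed-parameter tractable in $r$ and $1/\varepsilon$.

The closest earlier results are of three kinds.

- With one row and nonnegative data, fully polynomial schemes are known for the discrete multiple-choice problem [21] and for a continuous problem with a cardinality constraint [4]. For 0-1 variables and two rows, even an efficient approximation scheme is unlikely [20].
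- With arbitrary signs, Bienstock and Chen [7] treat a more general model with indicator variables. Their solutions are superoptimal, but may violate each row by an amount proportional to its norm. Near-feasible schemes for integer programs are given in [8].
- Bruckmeier, Hunkenschröder and Weismantel [9] solve a cardinality-constrained least squares problem on the cube exactly. Their running time contains the factor $(r\Delta)^{O(r^2)}$, so it is pseudopolynomial for fixed $r$.

We know of no earlier approximation scheme with exact feasibility for signed P, even when $r=1$.

The difficulty is that a small violation of (1.2) cannot be removed by scaling when $b=0$, and may be worth much more than $z^0$. Our method sets aside a *reserve* of items for repairing violations, and measures all errors in a norm determined by what this reserve can repair. After a reformulation in Section 2, we construct a short list of reserves in Section 3 and prove in Section 4 that one of them is adequate. The algorithm is assembled in Sections 5 and 6. Section 7 gives lower bounds.

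## 2. A Homogeneous Form of P

We call a pair $e=(i,j)$ an *item*. A set of items is *admissible* if it has at most $k_i$ members in each group $i$. It is convenient to work with the problem

$$H:\quad\text{maximize }y_0\quad\text{subject to }\ Wy=\sum_ey_ew_e=0,\quad0\le y\le1,\quad\operatorname{supp}y\text{ admissible}.\tag{2.1}$$

Here $w_e\in\mathbb Z^d$. The distinguished item 0 has $w_0\ne0$ and forms a group by itself.

Given P, put $d=r+1$, $U=(N+1)\Delta$ and $w_{(i,j)}=(a_{ij},c_{ij})$. Add the following items, each as a separate group: $r$ slack items $(U\mathbf e_l,0)$, where $\mathbf e_l$ is the $l$-th unit vector; a capacity item $(-b,0)$; and item 0 with $w_0=(0,-U)$.

**Theorem 2.1.** Every feasible solution $y$ of this problem H restricts to a feasible solution of P with value $Uy_0$. The optimal value of H is $z^0/U$.

**Proof:** Let $t$ be the amount of the capacity item. The first $r$ equations give $\sum a_{ij}y_{ij}\le tb\le b$, and the last gives $\sum c_{ij}y_{ij}=Uy_0$. Conversely, for an optimal $x$, all slacks in (1.2) and the value $z^0$ lie in $[0,U]$. Hence $x$ extends to a feasible $y$ with $t=1$ and $y_0=z^0/U$. □

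The objective is now a single nonnegative variable, so adding items to a solution never lowers its value. In the rest of this section and in Sections 3–5, the symbols $n,N,m,\Delta$ refer to H.

Removing a group from a solution destroys the balance $Wy=0$. The next theorem bounds the cost of restoring it.

**Theorem 2.2.** Let $y^*$ be feasible in H. There are numbers $\omega_i\ge0$ with $\sum_i\omega_i\le(d+1)y_0^*$ and the following property. For every set $D$ of groups, some feasible $y'\le y^*$ vanishes on $D$ and satisfies $y'_0\ge y^*_0-\sum_{i\in D}\omega_i$.

**Proof:** Write $y^*$ as a sum of vectors on extreme rays of the cone $\{y\ge0: Wy=0\}$. Each summand has at most $d+1$ positive entries. Let $\omega_i$ be the sum of the 0-th entries of the summands that use group $i$. Each summand is counted at most $d+1$ times. Take for $y'$ the sum of the summands that avoid $D$. □

## 3. Reserves and Their Construction

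Fix $\theta=1/\lceil2/\varepsilon\rceil$. A *reserve* is an admissible set $R$ of items. A vector $y$ with $0\le y\le1$ is *compatible* with $R$ if $R\cup\operatorname{supp}y$ is admissible. Put

$$Z_R=\Big\{\sum_{e\in R}u_ew_e:0\le u_e\le1\Big\},\qquad C_R=Z_R\cap(-Z_R).\tag{3.1}$$

Let $V_R$ be the linear span of $C_R$, and let $\gamma_R(v)=\inf\{t>0:v\in tC_R\}$. This is a norm on $V_R$, and is infinite outside $V_R$.

**Theorem 3.1.** If $y$ is compatible with $R$ and $\gamma_R(Wy)\le\theta$, then H has a feasible solution of value at least $y_0/(1+\theta)$.

**Proof:** There is a vector $u$ supported on $R$ with $0\le u\le1$ and $\theta Wu=-Wy$. Then

$$(y+\theta u)/(1+\theta)\tag{3.2}$$

satisfies all constraints of H. □

We generate reserves by hashing the groups into classes and treating all groups of a class alike, in the spirit of color coding [2]. Let $q$ be the least power of 2 with $q\ge40md^2/\theta$, and put

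$$K=2^{16}qd^{11}.\tag{3.3}$$

The hash functions are of a standard kind (cf. [10]). Let $Q$ be the least power of 2 with $Q\ge K\lceil\log_2(n+1)\rceil$. Fix a map $\pi:GF(Q)\to\{1,\dots,q\}$ whose fibres have equal size. Let $f_i$ be the polynomial over $GF(Q)$ whose coefficients are the binary digits of $i$. For $\alpha,\beta,\xi\in GF(Q)$ define

$$h(i)=\pi\big(\alpha f_i(\xi)+\beta\big).\tag{3.4}$$

Suppose that $\alpha,\beta,\xi$ are independent and uniform. Then each $h(i)$ is uniform. For $i\ne i'$, the event $f_i(\xi)=f_{i'}(\xi)$ has probability at most $1/K$. Conditioned on this event, $h(i)$ and $h(i')$ are equal and uniform. Conditioned on its complement, they are independent and uniform. Consequently, for all $j,j'\in\{1,\dots,q\}$,

$$\Pr[h(i)=h(i')]\le\frac2q,\qquad\big|q^2\Pr[h(i)=j,\ h(i')=j']-1\big|\le\frac qK.\tag{3.5}$$

A *pattern* is a set $\Pi$ of at most $2d$ pairs from $\{1,\dots,q\}\times\{1,\dots,m\}$. Given $h$ and $\Pi$, let

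$$R_i=\{(i,j):\ j\le m_i,\text{ and either }h(i)=j\text{ or }(h(i),j)\in\Pi\}.\tag{3.6}$$

If this set has more than $k_i$ members, replace it by the empty set. The union $R(h,\Pi)$ of the $R_i$ is a reserve. The family $\mathcal R$ of all these reserves satisfies

$$|\mathcal R|\le Q^3(qm+1)^{2d}=(md/\theta)^{O(d)}\log^3(n+1).\tag{3.7}$$

## 4. Existence of an Adequate Reserve

We use two results from convex geometry.

(i) *John's theorem* [19]. If $Z$ is a convex body symmetric about 0 in an $s$-dimensional space, there is an inner product whose unit ball $B$ satisfies $B\subseteq Z\subseteq\sqrt s\,B$.

(ii) *The quantitative Steinitz theorem* of Bárány, Katchalski and Pach [5], with the bound of Ivanov and Naszódi [18, Theorem 1]. If the convex hull of a set in Euclidean $s$-space contains the unit ball $B$, then the convex hull of some at most $2s$ of its points contains $B/(6s^2)$.

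The next theorem is the main step. Its point is that the bound (4.1) depends neither on $N$ nor on the coefficients.

**Theorem 4.1.** Let $y^*$ be feasible in H, with $y_0^*>0$. There are $R\in\mathcal R$ and a feasible $y'$ compatible with $R$ such that $y'_0\ge(1-\theta)y^*_0$ and

$$\sum_{e\in\operatorname{supp}y'}y'_e\,\gamma_R(w_e)\le48d^5K.\tag{4.1}$$

**Proof:** (a) *Choice of a Euclidean norm.* For $e\in\operatorname{supp}y^*$ put $v_e=y_e^*w_e$. These vectors sum to zero and span a space $V$ of dimension $s$, where $1\le s\le d$. The set $Z=\{\sum t_ev_e:0\le t_e\le1\}$ is symmetric about 0, as is seen by replacing each $t_e$ by $1-t_e$. Give $V$ the inner product of (i), with norm $|\cdot|$, and choose an orthonormal basis $u_1,\dots,u_s$. Since $\sum v_e=0$,

$$\sum_e|\langle u_l,v_e\rangle|=2\max_{v\in Z}\langle u_l,v\rangle\le2\sqrt s.$$

Summing over $l$ gives

$$\sum_e|v_e|\le\Lambda:=2d^2.\tag{4.2}$$

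Call $e\in\operatorname{supp}y^*$ *heavy* if $|v_e|>\Lambda/K$, and *light* otherwise. There are fewer than $K$ heavy items.

(b) *Choice of at most $2d$ heavy items.* Each of the $2s$ vectors $\pm u_l$ belongs to $Z$. Fix for each a representation $\sum t_ev_e$ with $0\le t_e\le1$. Let $g_1,\dots,g_{2s}$ be the contributions of the light items to these representations. The contribution of the heavy items lies in the convex hull of 0 and the points $Kv_e$ with $e$ heavy. Therefore the convex hull of

$$\{0\}\cup\{Kv_e:e\text{ heavy}\}\cup\{g_1,\dots,g_{2s}\}$$

contains all $\pm u_l/2$, and hence the ball $B/(2\sqrt s)$.

Put $\rho=1/(24d^3)$. By (ii), there are at most $2d$ heavy items, called *keys*, such that

$$\operatorname{conv}\big(\{0\}\cup\{Kv_e:e\text{ a key}\}\cup\{g_1,\dots,g_{2s}\}\big)\supseteq2\rho B.\tag{4.3}$$

Let $I$ be the set of groups that contain a key. None of these choices depends on $h$.

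(c) *Choice of the hash function.* Draw $h$ at random. We consider three events.

The first is that $h$ is injective on $I$ and takes only values greater than $m$ there. By (3.5), it fails with probability at most $(2dm+4d^2)/q<1/4$.

For the second, let

$$D=\{i\notin I:\ h(i)\le m\text{ or }h(i)\in h(I)\}.$$

A given group belongs to $D$ with probability at most $(m+4d)/q$. With $\omega_i$ as in Theorem 2.2,

$$\mathbb E\sum_{i\in D}\omega_i\le\frac{(m+4d)(d+1)}q\,y_0^*\le\frac\theta4\,y_0^*.$$

The second event is $\sum_{i\in D}\omega_i\le\theta y_0^*$. By Markov's inequality it fails with probability at most $1/4$.

For the third, call an item $(i,j)$ *sampled* if $h(i)=j$. For each of the vectors $g=\sum_{e\text{ light}}t_ev_e$ of (b), put

$$\tilde g=q\sum_{e\text{ light and sampled}}t_ev_e.$$

Then $\mathbb E\tilde g=g$. If $p_{ef}$ is the probability that both $e$ and $f$ are sampled, we have

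$$\mathbb E|\tilde g-g|^2=\sum_{e,f\text{ light}}t_et_f\langle v_e,v_f\rangle(q^2p_{ef}-1).$$

By (4.2) and lightness, the terms with $e=f$ contribute at most $q\Lambda^2/K$. For distinct items of one group, $p_{ef}=0$, and these terms contribute at most $m\Lambda^2/K$. By (3.5), the remaining terms contribute at most $q\Lambda^2/K$. The total is at most $12qd^4/K$.

The third event is that $|\tilde g_l-g_l|\le\rho$ for all $l$. It fails with probability at most

$$2d\cdot\frac{12qd^4}{K\rho^2}=\frac{13824}{65536}<\frac14.$$

We may thus fix an $h$ for which all three events hold.

(d) *The reserve.* Let $\Pi=\{(h(i),j):(i,j)\text{ a key}\}$ and $R=R(h,\Pi)$. By the first event, $R_i$ consists exactly of the keys of group $i$ when $i\in I$. There are at most $k_i$ of them, since they belong to $\operatorname{supp}y^*$. If $h(i)\le m$, the set (3.6) has at most one member, so every sampled item belongs to $R$. Finally, $R_i$ is empty for $i\notin I\cup D$.

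Apply Theorem 2.2 to $D$. By the second event, the resulting $y'\le y^*$ has $y'_0\ge(1-\theta)y_0^*$. In a group $i\in D$, the set $R\cup\operatorname{supp}y'$ reduces to $R_i$. In any other group it is contained in $\operatorname{supp}y^*$. Hence $y'$ is compatible with $R$.

Replacing each $g_l$ in (4.3) by $\tilde g_l$ lowers the support function by at most $\rho$ in every unit direction of $V$. The new convex hull therefore contains $\rho B$. The convex set $Z_R$ contains 0, the vectors $v_e$ of the keys, and the vectors $\tilde g_l/q$. Since $K\ge q$, it also contains the vectors $\tilde g_l/K$. It follows that $Z_R$ contains $(\rho/K)B$, and by symmetry so does $C_R$.

Thus $\gamma_R(v)\le(K/\rho)|v|$ on $V$. By (4.2) and $y'\le y^*$, the left side of (4.1) is at most $K\Lambda/\rho=48d^5K$. □

## 5. Nearly Balanced Solutions by Merging Lists

Fix a reserve $R$ with $w_0\in V_R$. We first replace $\gamma_R$ by a norm that is easy to evaluate. As shown in the Appendix, one can compute a basis of $V_R$, consisting of points of $C_R$, in which every point of $C_R$ has all coordinates in $[-2,2]$. Such a basis is an approximate barycentric spanner in the sense of Awerbuch and Kleinberg [3]. Let $\|v\|$ be the sum of the absolute values of the coordinates of $v$. Then

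$$\gamma_R(v)\le\|v\|\le2d\,\gamma_R(v)\qquad(v\in V_R).\tag{5.1}$$

Items with $w_e\notin V_R$ are fixed to 0. Put

$$\Gamma=96d^6K,\qquad\sigma_\ell=\frac{\theta}{8\Gamma(\ell+1)^2}\quad(\ell=0,1,\dots).\tag{5.2}$$

We trim lists of partial solutions, as in the classical knapsack schemes [16], and merge them along a binary tree. The summable tolerances (5.2) are borrowed from the merge-and-reduce technique (see [1]).

Leave item 0 aside. Pad each remaining group to size $2^{\lceil\log_2m\rceil}$, and pad the number of groups to a power of 2, using dummy items fixed to 0. Place the items, group by group, at the $N'\le4mn$ leaves of a complete binary tree. Every group then occupies a subtree. Leaves have height 0.

For each height $\ell$, divide the ball $\|v\|\le4\Gamma$ into *cells*. First divide it into the shells

$$2^a\le N'\|v\|+1<2^{a+1},\qquad a=0,1,\dots$$

Then divide shell $a$ by a coordinate grid of side $\sigma_\ell2^a/(dN')$. There are $O((4d/\sigma_\ell+2)^d\log(N'\Gamma))$ cells, and two points $v,v'$ of one cell satisfy

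$$\|v-v'\|\le\sigma_\ell\big(\|v\|+1/N'\big).\tag{5.3}$$

An *entry* at a node is an assignment $y$ to the items below it. It is stored as the vector $Wy$ together with pointers to the entries from which it was formed. If the node lies in the subtree of group $i$, the *count* of the entry is its number of positive items outside $R$. Entries with count greater than $k_i-|R_i|$ are always discarded.

Let $J$ be the least nonnegative integer with $2^{-J}\|w_e\|\le\sigma_0/N'$ for all unfixed items.

**Algorithm MERGE(R)**

M1: At the leaf of each unfixed item, list the amounts $p2^{-a}\le1$, where $p$ and $a$ are integers with $0\le p\le2/\sigma_0$ and $0\le a\le J$. At all other leaves, list only 0.

M2: Process the internal nodes in order of height. At a node of height $\ell$, combine every entry of one child with every entry of the other, and discard combinations with $\|Wy\|>4\Gamma$. Keep one entry in each occupied cell of height $\ell$. Within the subtree of a group, keep one of least count.

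M3: For each entry at the root, with vector $v$, find the largest $y_0\in[0,1]$ such that $\|v+y_0w_0\|\le\theta$, if one exists. Return the completed entry with the greatest $y_0$, or report failure if there is none. □

**Theorem 5.1.** Every vector $y$ returned by MERGE(R) is compatible with $R$ and satisfies $\|Wy\|\le\theta$. If a feasible $y'$ is compatible with $R$ and satisfies (4.1), then a vector with $y_0\ge y'_0$ is returned. The running time is $(md/\theta)^{O(d)}N\log^{O(1)}(N\Delta)$.

**Proof:** The first assertion holds by construction.

(a) *Accuracy.* By (4.1), $y'$ vanishes on all fixed items. For a node $\nu$ put

$$v_\nu=\sum_{e\text{ below }\nu}y'_ew_e,\qquad\mu_\nu=\sum_{e\text{ below }\nu}\big(\|y'_ew_e\|+1/N'\big).$$

Then $\|v_\nu\|+1/N'\le\mu_\nu$. By (4.1) and (5.1), also $\mu_\nu\le\Gamma+1\le2\Gamma$. Let $\tau_\ell=2(\sigma_0+\dots+\sigma_\ell)$, so that $\tau_\ell\le\theta/(2\Gamma)<1$.

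We claim that each node $\nu$ of height $\ell$ has an entry $y$ with

$$\|Wy-v_\nu\|\le\tau_\ell\mu_\nu,\tag{5.4}$$

whose count, when defined, does not exceed the count of $y'$ below $\nu$.

At an unfixed leaf with $y'_e=t$, take the largest $a\le J$ such that $t2^a\le2/\sigma_0$, and round $t$ down to a multiple of $2^{-a}$. If $a<J$, then $2^{-a}<\sigma_0t$. If $a=J$, then $2^{-a}\|w_e\|\le\sigma_0/N'$. In both cases (5.4) holds, and the count does not increase. At a fixed leaf the error is zero.

At an internal node, combine the two entries supplied by induction. The resulting vector $v$ satisfies $\|v-v_\nu\|\le\tau_{\ell-1}\mu_\nu$. Hence

$$\|v\|+1/N'\le2\mu_\nu\le4\Gamma.$$

Its count is allowed because $y'$ is compatible with $R$. Thus the combination is not discarded. The entry kept in its cell has no greater count, and by (5.3) it differs from $v$ by at most $2\sigma_\ell\mu_\nu$. This proves the claim.

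At the root, $v_\nu=-y'_0w_0$ and the right side of (5.4) is at most $\theta$. The value $y'_0$ is therefore allowed in M3.

(b) *Time.* All coordinates have a common denominator. Their encoding lengths, and $J$, are polynomial in $d$ and $\log(N\Delta/\theta)$. There are $N'2^{-\ell}$ nodes of height $\ell$. Each is processed in time

$$(md/\theta)^{O(d)}(\ell+1)^{4d}\log^{O(1)}(N\Delta),$$

by forming all pairs and sorting them by cell. Since $\sum_\ell2^{-\ell}(\ell+1)^{4d}=(2d)^{O(d)}$, the total is as stated. In M3, each entry requires solving one convex piecewise linear inequality in one variable with at most $d$ breakpoints. □

## 6. The Approximate Algorithm

**Algorithm SIGNED(H)**

S1: Take $y=0$ as the incumbent. Execute S2–S4 for every $R\in\mathcal R$, and then return the incumbent.

S2: Compute $V_R$ and the basis of Section 5. If $w_0\notin V_R$, pass to the next reserve.

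S3: Execute MERGE(R). If it fails, pass to the next reserve.

S4: Repair the returned vector by (3.2). Replace the incumbent if the result is better. □

**Theorem 6.1.** Let $b\ge0$ and $0<\varepsilon\le1/2$. A feasible solution of P with value at least $(1-\varepsilon)z^0$ can be computed deterministically in $(mr/\varepsilon)^{O(r)}N\log^{O(1)}(N\Delta)$ bit operations.

**Proof:** We first consider any problem of the form H. By (5.1) and Theorems 3.1 and 5.1, every incumbent is feasible. Let $y^*$ be optimal. If $y_0^*=0$, there is nothing more to show about the value. Otherwise take $R$ and $y'$ from Theorem 4.1. Since $y'_0>0$, inequality (4.1) implies $w_0\in V_R$. For this reserve, S4 produces a solution of value at least

$$\frac{y'_0}{1+\theta}\ge\frac{1-\theta}{1+\theta}\,y_0^*\ge(1-\varepsilon)y_0^*.$$

By (3.7), Theorem 5.1 and the Appendix, the total time is $(md/\varepsilon)^{O(d)}N\log^{O(1)}(N\Delta)$ in the parameters of H.

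Now apply this to the problem of Theorem 2.1. It has $d=r+1$ rows, $N+r+2$ items and coefficients bounded by $(N+1)\Delta$, which gives (1.5). □

The same algorithm says something when the origin is infeasible. All error can then be confined to the upper bounds, while (1.2) and (1.4) hold exactly.

**Theorem 6.2.** Let $b\in\mathbb Z^r$ be arbitrary and $0<\varepsilon\le1/2$. Within time (1.5), one can either conclude correctly that (1.2)–(1.4) have no solution, or find an $x$ that satisfies (1.2), (1.4) and $0\le x\le1+\varepsilon$.

**Proof:** We may assume $b\ne0$. Form H with $d=r$ from the columns $a_{ij}$, the slack columns $U\mathbf e_l$, and $w_0=-b$. If (1.2)–(1.4) have a solution, H has optimal value 1. Run SIGNED(H) with accuracy $\varepsilon/2$. If $y_0<1-\varepsilon/2$, report infeasibility. Otherwise $y_0\ge1/(1+\varepsilon)$, and $x_{ij}=y_{ij}/y_0$ has the required properties. □

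A prescribed objective value can be included in Theorem 6.2 as one more row.

## 7. Limits of Improvement

When $r$ is unrestricted, deciding whether $z^0>0$ contains colourful linear programming, which is NP-complete [6]. We now show that the exponents in (1.5) have the right order. The reductions use familiar ways of splitting a subset sum problem (cf. [22]).

An instance of subset sum consists of positive integers $s_1,\dots,s_p$ and $T$. It asks whether $\sum s_i\xi_i=T$ has a 0-1 solution. Call it *carry-free* if all numbers have at most $p$ decimal digits and no carry occurs in adding all the $s_i$. The usual reduction from 3-SAT [11, Section 34.5.5] produces carry-free instances, with $p$ linear in the number of variables and clauses. By the sparsification lemma [17], the Exponential Time Hypothesis (ETH) therefore gives a $\delta>0$ such that carry-free instances cannot be decided in time $O(2^{\delta p})$.

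Let $L$ denote the input length of P.

**Theorem 7.1.** Assume ETH. There is an $\eta>0$ such that the following hold for every sufficiently large fixed $r$, even when all $k_i=1$.

(a) No algorithm decides in time $O(L^{\eta r})$ whether $z^0>0$, even when $b=0$.

(b) No algorithm finds, for every given $\varepsilon$, a feasible solution of value at least $(1-\varepsilon)z^0$ in time $O((L/\varepsilon)^{\eta r})$, even when $m=2$ and all data are nonnegative.

**Proof:** Put $\eta=\delta/20$ and $\kappa=\lfloor r/2\rfloor-1$. For large $r$ we have $\kappa\ge r/3$. Take a carry-free instance.

(a) Divide the numbers into $\kappa$ blocks of size at most $\lceil p/\kappa\rceil$. Group $i$ has one item for each subset of block $i$. Let $S_{ij}$ be the sum of that subset. With one further variable $t$ in a group of its own, maximize $t$ subject to

$$\sum_jx_{ij}=t\quad(i=1,\dots,\kappa),\qquad\sum_{i,j}S_{ij}x_{ij}=Tt.$$

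These equations require at most $r$ rows. If $t>0$, each group has exactly one positive variable, and its value is $t$. Thus $z^0>0$ if and only if the instance is solvable. Since $L\le2^{p/\kappa}p^{O(1)}$ for fixed $r$, the supposed algorithm would take time $2^{3\eta p}p^{O(1)}$, a contradiction.

(b) Divide the digit positions into $\kappa$ consecutive blocks of length at most $\lceil p/\kappa\rceil$. As there are no carries, the subset sum equation splits into equations $\sum_is_{li}\xi_i=T_l$, $l=1,\dots,\kappa$. Here

$$S_l:=\sum_is_{li}<M:=10^{\lceil p/\kappa\rceil}.$$

We may assume $T_l\le S_l$, since otherwise there is no solution. Maximize $\sum_{i=1}^p(x_{i1}+x_{i2})$ subject to

$$\sum_is_{li}x_{i1}\le T_l,\qquad\sum_is_{li}x_{i2}\le S_l-T_l\qquad(l=1,\dots,\kappa).$$

If the instance is solvable, then $z^0=p$. Conversely, suppose that a feasible solution has value greater than $p-1/M$. Then each group has a variable greater than $1-1/M$. Raising these variables to 1 increases each left side by less than 1, so by integrality all rows remain satisfied. The two rows with index $l$ then force $\sum_is_{li}x_{i1}=T_l$.

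Hence accuracy $\varepsilon=1/(2pM)$ decides the instance. The time would be $10^{3\eta p}p^{O(1)}$, again a contradiction. □

Since $m\le L$, part (a) excludes replacing $m^{O(r)}$ in (1.5) by $m^{o(r)}$. Part (b) does the same for $1/\varepsilon$. Both conclusions remain true if an arbitrary factor depending only on $r$ is allowed.

Finally, two elementary reductions show that Theorem 6.1 needs both the continuity of the variables and the feasibility of the origin.

**Theorem 7.2.** (a) If the variables are restricted to 0 and 1, deciding whether $z^0>0$ is NP-hard, even for $r=m=1$ and $b=0$.

(b) If $b$ may be negative, deciding whether P is feasible is NP-hard, even for $r=m=2$ and $k_i=1$.

**Proof:** (a) Maximize $2\sum s_i\xi_i-(2T-1)\xi_0$ subject to $\sum s_i\xi_i-T\xi_0\le0$. The value is positive exactly when $\xi_0=1$ and $\sum s_i\xi_i=T$.

(b) Require $\sum s_ix_{i1}\ge T$ and $\sum s_ix_{i2}\ge\sum s_i-T$. Adding the two rows shows that each group has a variable equal to 1 and that both rows are tight. Feasible solutions thus correspond to solutions of the subset sum instance. □

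## 8. Conclusion

The sign condition on the weights is not needed for approximating the multiple-choice continuous knapsack problem. For a fixed number of rows, feasibility of the origin is enough for a fully polynomial scheme with exact feasibility. When the group sizes are bounded, its running time is nearly linear in the number of variables. The impression expressed in [15], that the continuous problem is easier than the discrete one, thus takes a strong form once signs are allowed.

Our constants are large, and no computational experiment has been made. It remains open whether the factor $r^{O(r)}$ in (1.5) can be replaced by $2^{O(r)}$. It would also be useful to find a scheme of small degree for the single signed row, since that is the case needed for bounding in complementary programming.

## Appendix. Computations with a Reserve

We show that Steps S2 and S4 take time $N$ times a polynomial in $d$ and $\log(N\Delta/\theta)$. In this appendix, "polynomial" refers to these two quantities.

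We use the following result [12, Sections 6.4 and 6.5]. For a rational polyhedron with a known bound on the encoding length of its defining inequalities, linear optimization and separation reduce to each other. The time and the number of oracle calls are polynomial in the dimension, this bound and the length of the query. For a polytope, an optimal vertex and a set of vertices spanning the affine hull can be found within the same bounds.

A linear function is maximized over $Z_R$ by summing the columns of $R$ on which it is positive. This takes $O(Nd)$ arithmetic operations. The vertices of $Z_R$ are integral, with entries at most $N\Delta$ in absolute value. Hence $Z_R$ and $C_R$ are defined by inequalities of polynomial encoding length. We can therefore separate over $Z_R$, then separate over $C_R$, and finally optimize over $C_R$, all in the stated time.

*The basis.* Begin with vertices of $C_R$ that form a basis of $V_R$. Maximize each coordinate with respect to this basis over $C_R$. If some maximum exceeds 2, replace the corresponding basis vector by a maximizing vertex, and repeat.

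Each replacement more than doubles the absolute determinant of the basis, measured in a fixed coordinate projection that maps $V_R$ isomorphically. All vertices have polynomial encoding length, so only polynomially many replacements occur. At termination, the symmetry of $C_R$ places all coordinates in $[-2,2]$.

*The repair.* We must write $v=-Wy/\theta\in Z_R$ as $Wu$, with $u$ supported on $R$ and $0\le u\le1$. Consider the linear program in $d+1$ variables

$$\text{maximize }\lambda^{\mathsf T}v-\mu\quad\text{subject to }-1\le\lambda_l\le1,\qquad\lambda^{\mathsf T}\sum_{e\in S}w_e\le\mu\ \text{ for all }S\subseteq R.$$

Its optimal value is 0, and its constraints are separated by the summation rule above. The ellipsoid method generates polynomially many sets $S$, and the program restricted to these sets still has value 0. By duality, $v$ is a convex combination of their sums. Such a combination is found by a linear program of polynomial size. The same combination of the incidence vectors of these sets is the required $u$.
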